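\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{con}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Ec}{\mathcal{E}_{b,c}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Modular curves and the vector Dyson equation for a band staircase with equal variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\begin{center}
\textbf{Abstract}
\end{center}
We study the equation $-1/m=z+Sm$ for the $n\times n$ matrix $S$ that has ones on the anti-diagonal and on the $r$ anti-diagonals above it, and zeros elsewhere. For $r=1$ we prove that its spectral curve, in the variable $z^2$, is the modular curve $X_1(2n+5)$, and that the anomalous singularity at $z=0$ is one of the cusps. In this case we find the exact algebraic degree of the Stieltjes transform, show that the density of states has no gaps, and obtain its asymptotics for $|E|\ll n^{-2}$ uniformly in $n$. For general $r$ the equation is equivalent to a torsion relation on a hyperelliptic curve, under a non-vanishing condition which the solution in the upper half-plane satisfies. It follows that this solution has algebraic degree at most $(2n)^{2r}$.

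}

\section{Set-up and main results.}
Let $H$ be a hermitian random matrix made of $n\times n$ large square blocks with independent centred entries, and let $s_{i,j}$ be the normalized variance in the block $(i,j)$. The limiting spectrum of $H$ is governed by the vector Dyson equation (VDE)
\begin{equation}
-\frac1m=z+Sm,\qquad S=(s_{i,j})_{i,j=1}^n .
\label{VDE}
\end{equation}
For $z$ in the upper half-plane $\Hp$ there is exactly one solution $m(z)\in\Hp^n$. Its components are Stieltjes transforms of symmetric, compactly supported probability measures \cite[Theorem 2.1]{AEK}. Their average $\langle m\rangle=\frac1n\sum_k m_k$ is the Stieltjes transform of the density of states $\rho$.

Kolupaiev \cite{Kol} considered staircase matrices, which vanish for $i+j>n+1$ and are positive for $i+j\in\{n,n+1\}$. He showed that $\rho(E)$ blows up at zero like $|E|^{-(n-1)/(n+1)}$. This exponent describes one branch point of an algebraic curve, and we ask what the whole curve is. We answer this for the smallest $0$--$1$ matrix allowed in \cite{Kol}, and then treat all bands between that matrix and the full staircase.

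\begin{assump}\label{assump_S}
For some $1\le r\le n$ we have $s_{i,j}=1$ if $n+1-r\le i+j\le n+1$, and $s_{i,j}=0$ otherwise.
\end{assump}

\begin{con}
Assumption \ref{assump_S} holds throughout. By $V$ we denote the set of all solutions $(z,m)\in\C^*\times(\C^*)^n$ of \eqref{VDE}. The notation $m(z)$ is reserved for the solution in $\Hp^n$ and its boundary values.
\end{con}

\begin{con}
When $r=1$ we put $M:=2n+5$.
\end{con}

Recall the Tate normal form of a cubic with a marked point,
\begin{equation}
\Ec:\quad y^2+(1-c)xy-by=x^3-bx^2,\qquad P=(0,0).
\end{equation}
Every Weierstrass cubic with a smooth point of order at least $4$ can be put in this form, with a unique pair $(b,c)$. The pairs for which $\Ec$ is smooth and $P$ has order $M$ form the irreducible modular curve $Y_1(M)$. Adding finitely many cusps gives the compact curve $X_1(M)$, see \cite{Kub,DS}. We can now state the results.

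\begin{theorem}\label{t_mod}
Let $r=1$. For $(z,m)\in V$ define
\begin{equation}
c=-\frac1{z^2},\qquad b=c\Big(1+\frac{m_n}{z}\Big).
\label{f_bc}
\end{equation}
\begin{enumerate}
\item After removing finitely many points from $V$, the map \eqref{f_bc} is a bijection from the pairs $\pm(z,m)$ onto $Y_1(M)$. Its inverse is given by
\begin{equation}
m_k=z\left(\frac{b}{x((2k+2)P)}-1\right),\qquad k=1,\ldots,n.
\label{f_inverse}
\end{equation}
\item The two functions $z^2$ and $z\langle m\rangle$ generate the function field of $X_1(M)$.
\item The functions $\langle m(z)\rangle$ and $m_n(z)$ are algebraic over $\C(z)$ of degree exactly
\begin{equation}
\frac{M^2}{24}\prod_{\ell\mid M,\ \ell\text{ prime}}\Big(1-\frac1{\ell^2}\Big).
\label{f_deg}
\end{equation}
\end{enumerate}
\end{theorem}

For $n=1,\ldots,6$ the degrees are $2,3,5,7,8,12$. By the classical genus formula for $X_1(M)$, the curve is rational only for $n\le2$ and elliptic only for $n\in\{3,5\}$.

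The singularity found in \cite{Kol} is a cusp at which $z^2$ vanishes to order $n+1$ and $z\langle m\rangle$ vanishes to order one. At this cusp the entire expansion of $m(z)$ can be summed. For $|p|<1$ and $0<k<M$ put
\[
[k]:=\prod_{l\ge0}\big(1-p^{lM+k}\big)\big(1-p^{lM+M-k}\big).
\]

\begin{theorem}\label{t_prod}
Let $r=1$. There is an absolute constant $\varepsilon\in(0,\frac12)$ such that for $z\in\overline{\Hp}$ with $0<|z|\le\varepsilon n^{-2}$ we have
\begin{equation}
m_k(z)=z\,p^{-k}\frac{[k]\,[k+2]\,[n+2]^2}{[1]^2\,[n+1-k]\,[n+2-k]},\qquad
-z^2=p^{n+1}\frac{[1]^5}{[2]\,[n+2]^4}.
\label{f_prod}
\end{equation}
Here $p=p(z)$ is the analytic solution of the second equation that is asymptotic to $(-iz)^{2/(n+1)}$ as $z\to0$.
\end{theorem}

\begin{cor}\label{cor_rho}
Let $r=1$ and $n\ge2$.
\begin{enumerate}
\item For $0<|E|\le\varepsilon n^{-2}$ and $t:=|E|^{2/(n+1)}$ we have, with an absolute implied constant,
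\begin{equation}
\rho(E)=\frac{\sin\frac{\pi}{n+1}}{\pi n}\cdot
\frac{|E|^{-\frac{n-1}{n+1}}}{1+2t\cos\frac{\pi}{n+1}+t^2}
\left(1+O\Big(\frac1{|\log(n^2|E|)|}\Big)\right).
\label{f_rho}
\end{equation}
\item The support of $\rho$ is a single interval.
\end{enumerate}
\end{cor}

For a long staircase the pure power law therefore holds with its limiting constant only at energies that are exponentially small in $n$. At $|E|=n^{-\gamma}$ with $\gamma>2$ fixed, \eqref{f_rho} gives $\rho(E)=(1+o(1))/(4n^2|E|)$.

To state the result for general $r$, put $\eta=-iz$, $u_j=-im_j$ and $v_j=u_{n+1-j}$, with $u_j=0$ for $j\le0$ and $v_j=0$ for $j>n$. Then \eqref{VDE} reads
\begin{equation}
\frac1{v_j}=\eta+u_{j-r}+\ldots+u_j,\qquad
\frac1{u_j}=\eta+v_j+\ldots+v_{j+r},\qquad 1\le j\le n.
\label{f_uv}
\end{equation}
We abbreviate $\alpha_j=\eta+v_{j+1}+\ldots+v_{j+r}$ and $\beta_j=\eta+u_{j-r+1}+\ldots+u_j$.

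\begin{defin}\label{def_reg}
Let $z\ne0$ and $\xi\in\C^r$. Start from $v_l=-i\xi_l$ for $1\le l\le r$ and $u_j=0$ for $j\le0$. For $j=1,\ldots,n$ use \eqref{f_uv} to compute $u_j$ and then $v_{j+r}$. We call $(z,\xi)$ regular if $u_j$, $v_j$, $\alpha_{j-1}$ $(1\le j\le n)$ and $\beta_n$ are all non-zero.
\end{defin}

Regularity is an open condition. It holds for $z\in\Hp$ and $\xi_l=m_{n+1-l}(z)$, since all the listed numbers then have positive real part. To a regular pair we attach the polynomial
\[
T(\kappa)=1+(1-z^2\kappa)(1-\kappa)^r+z\kappa\sum_{l=1}^r\xi_l\big((1-\kappa)^{l-1}-(1-\kappa)^r\big)
\]
and the hyperelliptic curve
\begin{equation}
\Gamma:\quad \mu^2-T(\kappa)\mu+(1-\kappa)^r=0 .
\end{equation}
This curve has arithmetic genus $r$ and may be singular. It has four distinguished smooth points: $W=(0,1)$, $Q=(1,0)$, and the points $\infty_+,\infty_-$ over $\kappa=\infty$, where $\mu$ has a pole and a zero respectively.

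\begin{theorem}\label{t_band}\emph{(General band.)}
For a regular pair $(z,\xi)$ the following are equivalent.
\begin{enumerate}
\item There is $(z,m)\in V$ with $m_{n+1-l}=\xi_l$ for $1\le l\le r$.
\item Some polynomial $\Phi(\kappa,\mu)$ has on $\Gamma$ the divisor
\begin{equation}
W+(n+r)Q-n\,\infty_+-(r+1)\,\infty_- .
\label{f_div}
\end{equation}
\end{enumerate}
In this case the divisor classes of $\infty_+-W$ and $Q-W$ are torsion, and their orders divide $2n+r(2r+3)$.
\end{theorem}

\begin{cor}\label{cor_band}
For $1\le r\le n-1$ the field $\C(z,m_1(z),\ldots,m_n(z))$ has degree at most $(2n)^{2r}$ over $\C(z)$.
\end{cor}

For fixed $r$ this is polynomial in $n$, whereas B\'ezout's bound for \eqref{VDE} is $2^n$. We do not determine the exact degree for $r\ge2$, and we claim nothing about unequal variances.

Kr\"uger and Renfrew \cite{KR} found the exponent at zero for every fixed $S$, together with a convergent expansion in fractional powers of $z$. Ebke and Kr\"uger \cite{EK} computed the microscopic density for at most three Gaussian blocks. These results are local in $z$ and concern a fixed $n$. Global descriptions exist for Young diagram shapes \cite{CLM,BC}, which cover the full staircase $r\ge n-1$ but no narrower band.

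The closest earlier work comes from combinatorics. For $r=1$, equation \eqref{VDE} unfolds into the recursion for labelled trees between two walls. Bouttier, Di Francesco and Guitter \cite{BDG} solved that recursion by theta functions, for parameters corresponding to real $z$ beyond the edge of the spectrum, and observed the modular invariance of their solution. Formulas \eqref{f_w_theta} and \eqref{f_c_theta} below are theirs, and \eqref{f_prod} is the form they take at a different cusp. What we add for $r=1$ is the identification of the curve and of the cusp that describes $z=0$, the degree, and the results on $\rho$. In \cite[Section 2]{BDG} the degree is stated in passing to be $n+1$, in our notation. This agrees with \eqref{f_deg} only for $n\le2$.

Our count of poles is an instance of the standard calculus of modular units, see \cite{HS}. The differenced form of \eqref{f_uv} is a periodic reduction of Hirota's discrete KdV equation \cite{Hir}, and obtaining its invariants from a product of $2\times2$ matrices is the method of \cite{PNC}. The link between periodic recursions and torsion points goes back to Abel, see \cite{AR}. Theorem \ref{t_band} identifies the relation imposed by the two ends of the staircase.

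Sections 2 and 3 contain the proof of Theorem \ref{t_mod}. Theorem \ref{t_prod} and Corollary \ref{cor_rho} are proved in Sections 4 and 5. Section 6 treats general $r$ and can be read independently.

\section{Relation between the equation and the group law of a cubic.}
In Sections 2 to 5 we have $r=1$. Here we prove the first part of Theorem \ref{t_mod}. Put
\[
w_{2k+2}=\frac{m_k}{z},\quad w_{2k+1}=\frac{m_{n+1-k}}{z}\quad(1\le k\le n),\qquad w_2=w_{M-2}=0.
\]
Then $w_{M-j}=w_j$, and \eqref{VDE} is equivalent to
\begin{equation}
w_j(1+w_{j-1}+w_{j+1})=c,\qquad 3\le j\le M-3.
\label{f_rec}
\end{equation}
Since $w_3=b/c-1$, the pair $(b,c)$ determines $\pm(z,m)$.

\begin{prop}\label{prop_order}
Let $b,c\ne0$. The pair $(b,c)$ comes from a point of $V$ if and only if $P$ has order $M$ in the group of smooth points of $\Ec$. In this case \eqref{f_inverse} holds.
\end{prop}

For $b\ne0$ the point $P$ is smooth, and $-P=(0,b)$, $2P=(b,bc)$, $3P=(c,b-c)$. Let $O$ be the neutral element. For a smooth point $Z\notin\{O,\pm P\}$ define
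\[
w(Z):=\frac{b}{x(Z)}-1 .
\]
This function is even and vanishes exactly at $\pm2P$.

\begin{lemma}\label{l_group}
Let $b\ne0$ and let $Z\notin\{O,\pm P,\pm2P\}$ be a smooth point. Then
\[
w(Z)\big(1+w(Z-P)+w(Z+P)\big)=c .
\]
\end{lemma}

\pf{Lemma \ref{l_group}} Write $Z=(x,y)$ and $-Z=(x,\tilde y)$, so that $y+\tilde y=b-(1-c)x$ and $y\tilde y=x^2(b-x)\ne0$. The chord through $Z$ and $P$ has slope $y/x$, hence
\[
x(Z+P)=\frac{y^2}{x^2}+(1-c)\frac yx+b-x=\frac{by}{x^2}.
\]
In the same way $x(Z-P)=x(-Z+P)=b\tilde y/x^2$. Therefore
\[
2+w(Z+P)+w(Z-P)=\frac{x^2(y+\tilde y)}{y\tilde y}=1+\frac{cx}{b-x}=1+\frac c{w(Z)} .
\]
\epf

\pf{Proposition \ref{prop_order}} Take a point of $V$. We claim that $jP\notin\{O,\pm P\}$ and $w_j=w(jP)$ for $2\le j\le M-2$. For $j=2,3$ this follows from the coordinates of $2P$ and $3P$. Suppose it holds up to some $j$ with $3\le j\le M-3$. Since $w_j\ne0$, we have $jP\ne\pm2P$. Thus $(j+1)P\notin\{O,\pm P\}$, and Lemma \ref{l_group} together with \eqref{f_rec} gives the claim for $j+1$.

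Now $w_{M-2}=0$ means $(M-2)P=\pm2P$. The plus sign would give $(M-3)P=P$, which the claim excludes. So $MP=O$, and by the claim the order is exactly $M$.

Conversely, let $P$ have order $M$. The numbers $w_j=w(jP)$ satisfy \eqref{f_rec} by Lemma \ref{l_group}. They also satisfy $w_{M-j}=w_j$, $w_2=0$ and $w_3=b/c-1$, so they define a point of $V$ with the given $(b,c)$.
\epf

\pf{Theorem \ref{t_mod}, part 1} On $Y_1(M)$ we have $b\ne0$ by smoothness, and $c=x(3P)\ne0$. In view of Proposition \ref{prop_order}, it remains to show that only finitely many points of $V$ give a singular cubic.

Suppose first that $b\ne0$. A cuspidal cubic has no torsion. All nodal cubics are isomorphic, with group $\C^*$, which has finitely many points of order $M$. By uniqueness of the normal form this leaves finitely many $(b,c)$.

If $b=0$, then $w_3=-1$, and \eqref{f_rec} gives by induction
\[
w_{3l}=-1,\qquad w_{3l+1}=-c-1-w_{3l-1},\qquad w_{3l+2}=c/w_{3l+1}\qquad(l\ge1).
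\]
These are non-zero rational functions of $c$, because $w_{3l+1}/c\to-1$ and $w_{3l+2}\to-1$ as $c\to\infty$. Hence $w_{M-2}=0$ holds for finitely many $c$ only.
\epf

\section{Behaviour at the cusps and completion of the proof of Theorem \ref{t_mod}.}
In this section we locate the poles of $c$ on $X_1(M)$. Represent a smooth curve $\Ec$ as $\C^*/q^{\mathbb Z}$ with $0<|q|<1$, and let $\omega\in\C^*$ represent $P$. The function
\[
\theta(Z)=\prod_{l\ge0}(1-q^lZ)(1-q^{l+1}/Z)
\]
has simple zeros on $q^{\mathbb Z}$ and satisfies $\theta(qZ)=\theta(1/Z)=-\theta(Z)/Z$.

The elliptic function $w$ has simple zeros at $\omega^{\pm2}$, simple poles at $\omega^{\pm1}$, and $w(1)=-1$. The function $1+w=b/x$ has the same poles and a double zero at $1$, and it equals $1$ at $\omega^2$. These data determine both functions:
\begin{equation}
\begin{split}
w(Z)&=-\omega\,\frac{\theta(Z\omega^2)\,\theta(Z\omega^{-2})\,\theta(\omega)^2}{\theta(Z\omega)\,\theta(Z\omega^{-1})\,\theta(\omega^2)^2},\\
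1+w(Z)&=\frac{\theta(Z)^2\,\theta(\omega)\,\theta(\omega^3)}{\theta(Z\omega)\,\theta(Z\omega^{-1})\,\theta(\omega^2)^2}.
\end{split}
\label{f_w_theta}
\end{equation}
From $c=w_3(1+w_4)$ we obtain
\begin{equation}
c=-\omega\,\frac{\theta(\omega)^4\,\theta(\omega^4)}{\theta(\omega^2)^5}.
\label{f_c_theta}
\end{equation}

We use the standard description of the cusps, see \cite[Section 3.8]{DS} and \cite[Section 6.1]{HS}. They are the limits as $q\to0$ with $\omega=e^{2\pi ia'/M}q^{a/M}$, where $(a,a')\in(\mathbb Z/M)^2$ has order $M$ and is taken up to sign. We choose $0\le a<M/2$. A cusp has width $e=M/\gcd(a,M)$, it is represented by exactly $e$ classes $\pm(a,a')$, and $q^{1/e}$ is a local parameter there.

In particular there is only one cusp with $a=n+2$. We denote it by $\mathfrak p$. Near $\mathfrak p$ we can take $q=p^M$ and $\omega=p^{n+2}$, where $p$ is a local parameter.

\begin{lemma}\label{l_poles}
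The degree of $c$ on $X_1(M)$ equals \eqref{f_deg}. The function $c$ has a simple zero. It has a pole of order $n+1$ at $\mathfrak p$, and all its other poles have smaller order.
\end{lemma}

\pf{Lemma \ref{l_poles}} All zeros and poles of $c$ are cusps. As $q\to0$, the factors $\theta(\omega)$ and $\theta(\omega^2)$ have non-zero limits. So does $\theta(\omega^4)$ if $4a<M$. If $4a>M$, then $\theta(\omega^4)=-q\omega^{-4}\theta(\omega^4/q)$, and the last factor tends to $1$. By \eqref{f_c_theta} the order of $c$ in $q$ is
\[
\frac aM\quad\text{if }4a<M,\qquad\qquad 1-\frac{3a}M\quad\text{if }4a>M .
\]
The value $a=1$ gives a simple zero. The poles correspond to $M/3<a\le n+2$ and have order $(3a-M)/\gcd(a,M)$. This is at most $n+1$, with equality only for $a=n+2$.

For odd $L$ let $D(L)$ be the sum of $3a/L-1$ over all $(a,a')\in(\mathbb Z/L)^2$ of order $L$ with $L/3<a<L/2$. Then $\deg c=D(M)$. Dropping the condition on the order and summing an arithmetic progression, we find
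\[
\sum_{L'\mid L}D(L')=\sum_{L/3<a<L/2}(3a-L)=
\begin{cases}(L^2-1)/24,&3\nmid L,\\ (L^2-9)/24,&3\mid L.\end{cases}
\]
Under M\"obius inversion the constants $1$ and $9$ contribute only at $L=1$ and $L=3$, while $L^2/24$ turns into \eqref{f_deg}.
\epf

\begin{lemma}\label{l_cusp}
For every $p$ with $0<|p|<1$, formulas \eqref{f_prod} define the two points $\pm(z,m)\in V$ that correspond to $q=p^M$, $\omega=p^{n+2}$.
\end{lemma}

\pf{Lemma \ref{l_cusp}} We have $\theta(p^k)=[k]=[M-k]$ and $\omega^2=q/p$. Hence $\theta(\omega)=[n+2]$, $\theta(\omega^2)=[1]$ and $\theta(\omega^4)=-p^{2-M}[2]$. Inserting these in \eqref{f_c_theta} gives the formula for $-z^2=1/c$.

Since $w$ is even, $m_k/z=w(\omega^{2k+2})=w(Z)$ with $Z=p^{k+1}$. The formula for $m_k$ follows from \eqref{f_w_theta} and
\begin{align*}
\theta(Z\omega^2)&=-p^{-k}[k], & \theta(Z\omega^{-2})&=-p^{k+2-M}[k+2],\\
\theta(Z\omega)&=[n+2-k], & \theta(Z\omega^{-1})&=-p^{k-n-1}[n+1-k].
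\end{align*}
\epf

\pf{Theorem \ref{t_mod}, parts 2 and 3} Let $K=\C(b,c)$ be the function field of $X_1(M)$ and put
\[
G:=-z\sum_{k=1}^n m_k=\frac1c\sum_{k=1}^nw_{2k+2}\in K .
\]
By Lemma \ref{l_cusp}, $-zm_k$ has leading term $p^{n+1-k}$ at $\mathfrak p$. Thus $G$ has a simple zero there.

Let $\varphi:X_1(M)\to X'$ be the covering that corresponds to the subfield $\C(c,G)$. It is unramified at $\mathfrak p$, so $c$ has a pole of order $n+1$ at $\varphi(\mathfrak p)$. Every point of the fibre over $\varphi(\mathfrak p)$ is then a pole of $c$ of order at least $n+1$. By Lemma \ref{l_poles} the fibre is $\{\mathfrak p\}$. Hence $\deg\varphi=1$, which proves part 2.

The solution $m(z)$ gives a non-constant analytic map from $\Hp$, with a finite set removed, to $Y_1(M)$. This embeds $K$ in the field of meromorphic functions of $z$. Since $c$ has a simple zero, it is not a square in $K$, so $z\notin K$. Therefore $[K(z):\C(z)]=[K:\C(c)]=\deg c$. Finally $K(z)=\C(z,m_n)=\C(z,\langle m\rangle)$ by \eqref{f_bc} and part 2.
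\epf

\section{Proof of the product formula and of the uniform asymptotics.}
In this section $C$ and all implied constants are absolute. Put $\nu=n+1$ and
\[
p=e^{-\zeta/\nu},\qquad \sigma=\operatorname{Re}\zeta\ge1 .
\]
We will use the elementary bounds
\begin{equation}
\frac{|p|}{1-|p|}\le\frac\nu\sigma,\qquad |1-p|\le\frac{|\zeta|}\nu,\qquad
[j]=(1-p^j)\big(1+O(e^{-\sigma})\big),
\label{f_elem}
\end{equation}
where $1\le j\le n+2$. The last bound holds because the other exponents in $[j]$ exceed $\nu$ and form two progressions with difference $M$.

\pf{Theorem \ref{t_prod}} Taking logarithms, we solve the second equation of \eqref{f_prod} in the form
\begin{equation}
\Psi(\zeta):=\zeta-4\log(1-p)+\log(1+p)+R(\zeta)=-2\log(-iz).
\label{f_Psi}
\end{equation}
Here $R$ collects the logarithms of the factors $1-p^l$ with $l>\nu$. It is analytic, real for real $\zeta$, and $R=O(e^{-\sigma})$. By \eqref{f_elem} and Cauchy's estimate, for $\sigma\ge2$,
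\begin{equation}
\Psi'(\zeta)=1+O(1/\sigma),\qquad \Psi(\zeta)=\zeta+O(\nu/\sigma).
\label{f_Psi_est}
\end{equation}
Fix a large absolute $\sigma_0$ such that $|\Psi'-1|\le\frac1{10}$ for $\sigma\ge\sigma_0$. Then $\Psi$ is injective in this half-plane. By Rouch\'e's theorem, for real $\zeta_0\ge\sigma_0+5$ the image of the disc $|\zeta-\zeta_0|<5$ contains the disc of radius $4$ around $\Psi(\zeta_0)$. Moreover $\Psi(\sigma_0+5)\le4\log\nu+C$.

The right side of \eqref{f_Psi} has real part $-2\log|z|$ and imaginary part in $[-\pi,\pi]$. So for $|z|\le\varepsilon n^{-2}$, with a small absolute $\varepsilon$, equation \eqref{f_Psi} has an analytic solution $\zeta(z)$. It satisfies
\begin{equation}
\sigma\ge\sigma_0,\qquad |\operatorname{Im}\zeta|\le5,\qquad |\log(n^2|z|)|\le C\sigma .
\label{f_range}
\end{equation}
For fixed $n$ and $z\to0$ we have $\Psi(\zeta)-\zeta\to0$, which gives the stated asymptotics of $p(z)$.

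By Lemma \ref{l_cusp}, \eqref{f_prod} is an analytic solution of \eqref{VDE}. For purely imaginary $z$ the number $\zeta$ is real and all $[j]$ are positive, so this solution lies in $\Hp^n$. By uniqueness it equals $m(z)$ there, and by analytic continuation in the whole region.
\epf

\pf{Corollary \ref{cor_rho}, part 1} By symmetry we may take $z=E>0$, and then $\pi nE\rho(E)=-\operatorname{Im}G$. Note that $|1+p|\ge\frac12$. Indeed, \eqref{f_range} gives $\operatorname{Re}p\ge0$ for $\nu\ge4$ and $|p|\le\frac12$ for $\nu=3$.

\textbf{Step 1. Estimate of $G$.} Let $k=\lfloor n/2\rfloor$, so that $k$ and $n-k$ are at least $\nu/4$. With $m_0=0$, sum the equations $-1=m_j(z+m_{n-j}+m_{n+1-j})$ over $j\le k$ and subtract their sum over $j>n-k$. As in \cite{Kol}, the anti-diagonal terms cancel. We obtain $z\sum_{j>n-k}m_j=z\sum_{j\le k}m_j+m_km_{n-k}$, that is,
\[
G=-m_km_{n-k}-z\sum_{j\le k}m_j-z\sum_{j\le n-k}m_j .
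\]
From \eqref{f_prod},
\[
-m_km_{n-k}=p\,\frac{[1]}{[2]}\,\frac{[k]}{[k+1]}\,\frac{[n-k]}{[n-k+1]},\qquad
-zm_j=\frac{p^{\nu-j}\,[1]^3\,[j]\,[j+2]}{[2]\,[n+2]^2\,[\nu-j]\,[\nu+1-j]} .
\]
For $j\le n-k$ we have $\nu-j\ge1+\nu/4$, so \eqref{f_elem} yields $|zm_j|\le C|p|\,e^{-\sigma/4}|1-p|^2$.

In the first product we pair the factors whose exponents differ by one. For $l\ge\nu/4$ we have $(1-p^l)/(1-p^{l+1})=1+O(|p|^l|1-p|)$. The only pair not covered by this estimate is $(1-p)/(1-p^2)$. Hence
\[
-m_km_{n-k}=\frac p{1+p}\big(1+O(e^{-\sigma/4}|1-p|)\big).
\]
Since $|1-p|\le C\sigma/\nu$, we arrive at
\begin{equation}
G=\frac p{1+p}+O\Big(\frac{|p|}{\nu}\,\sigma^2e^{-\sigma/4}\Big).
\label{f_G}
\end{equation}

\textbf{Step 2. The imaginary part.} We have $\Psi(\zeta)=-2\log E+i\pi$, and $\Psi$ is real on the real axis. Thus \eqref{f_Psi_est} gives $\operatorname{Im}\zeta=\pi(1+O(1/\sigma))$ and $|p|=t(1+O(1/\sigma))$. Consequently
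\[
-\operatorname{Im}\frac p{1+p}=\frac{|p|\sin(\operatorname{Im}\zeta/\nu)}{|1+p|^2}
=\frac{t\sin\frac\pi\nu}{1+2t\cos\frac\pi\nu+t^2}\big(1+O(1/\sigma)\big).
\]
This quantity is comparable to $|p|/\nu$, so the error in \eqref{f_G} is also of relative size $O(1/\sigma)$. The last bound in \eqref{f_range} now gives \eqref{f_rho}.
\epf

\section{Absence of gaps in the support.}
An energy inside a gap would give a real elliptic curve with a real point of order $M$. We exclude this by a Sturm comparison argument.

\pf{Corollary \ref{cor_rho}, part 2} The support is symmetric and contains $0$ by part 1. Suppose that $E>0$ lies in a bounded component of its complement. Then $m(E)$ is real and $m_k'(E)>0$ for all $k$. By Theorem \ref{t_mod}, after moving $E$ slightly we may assume that $\Ec$ is smooth.

The real point $P$ has odd order, so it lies in the identity component $\mathbb R/\mathbb Z$ of the real curve. Choose the orientation so that $P=a/M$ with $0<a<M/2$. On this component $x$ is an even function, and $x'<0$ on $(0,\frac12)$. Therefore the numbers $\delta_j:=w'(jP)$, $2\le j\le M-2$, are non-zero and, up to a common sign, have the signs of $\sin(2\pi aj/M)$.

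Let $f_j:=\frac{d}{dE}(Ew_j)$. Then $f_2=f_{M-2}=0$ and all other $f_j$ are positive. Differentiate Lemma \ref{l_group} in $Z$ and \eqref{VDE} in $E$. For $3\le j\le M-3$ this gives
\[
\frac{\delta_j}{(Ew_j)^2}=\delta_{j-1}+\delta_{j+1},\qquad \frac{f_j}{(Ew_j)^2}=1+f_{j-1}+f_{j+1}.
\]
Assume that $\delta$ changes sign at least twice. Replacing $\delta$ by $-\delta$ if necessary, we find $3\le k\le l\le M-3$ with $\delta_k,\ldots,\delta_l>0$ and $\delta_{k-1},\delta_{l+1}<0$. Multiply the first equation by $f_j$ and the second by $\delta_j$, subtract, and sum over $k\le j\le l$. The result is
\[
0<\sum_{j=k}^l\delta_j=f_k\delta_{k-1}-f_{k-1}\delta_k+f_l\delta_{l+1}-f_{l+1}\delta_l<0,
\]
which is impossible.

The sequence $\sin(2\pi aj/M)$, $1\le j\le M-1$, changes sign $2a-1$ times. Deleting its two end terms removes at most two changes. It removes none if $a=2$, because $M\ge9$. Hence $a=1$. It follows that $x(jP)<x(2P)=b<x(P)=0$ for $3\le j\le M-3$, and so $w_j<0$.

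Thus $g=-m(E)$ is a positive fixed point of the map $g\mapsto(1+g\,Sg)/E$. The iterates of this map starting from zero are bounded by $g$. They are polynomials in $1/E$ with non-negative coefficients, and these coefficients converge to those of the expansion of $-m$ at infinity. So the $l$-th moment of $\rho$ is at most $\langle g\rangle E^{l+1}$ for every $l$. Then $\rho$ is supported in $[-E,E]$, contrary to the choice of $E$.
\epf

\section{General band case.}
In this section we prove Theorem \ref{t_band} and Corollary \ref{cor_band}. Fix a regular pair $(z,\xi)$ and the sequences $u_j,v_j$ of Definition \ref{def_reg}. We do not assume that $v_{n+1},\ldots,v_{n+r}$ vanish. Write
\[
d=(1-\kappa)^r,\qquad h=\alpha_0d-\sum_{l=1}^rv_l(1-\kappa)^{l-1},\qquad\text{so that}\quad T=1+d+\kappa\eta h .
\]
Let $\tilde\mu=T-\mu$ be the second root of the equation of $\Gamma$. Every polynomial function on $\Gamma$ has a unique form $X(\kappa)+Y(\kappa)\mu$.

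We have $T^2-4d=4\eta^2\kappa+O(\kappa^2)$, so $\Gamma$ is irreducible and $W$ is a smooth branch point. Since $T(1)=1-\eta v_1=u_1v_1\ne0$, there are two smooth points over $\kappa=1$. Since $\alpha_0\ne0$, the degree of $T$ is $r+1$. Therefore
\begin{equation}
\operatorname{div}\kappa=2W-\infty_+-\infty_-,\qquad
\operatorname{div}\mu=rQ+\infty_--(r+1)\infty_+ .
\label{f_div_mu}
\end{equation}

\subsection{An auxiliary linear recursion.}
For $1-r\le j\le n$ and for $0\le j\le n$ respectively, define
\[
L_j=\begin{pmatrix}1&v_{j+r}\\ \kappa u_j&1-\kappa+\kappa u_jv_{j+r}\end{pmatrix};\qquad
A_j=\begin{pmatrix}1&\alpha_j\\0&1\end{pmatrix},\quad
B_j=\begin{pmatrix}1&0\\ \kappa\beta_j&1\end{pmatrix}.
\]
Note that $\det L_j=1-\kappa$. Define vector functions on $\Gamma$ by
\[
\psi_0=(1-\tilde\mu,\,-\kappa\eta)^{\mathsf T},\qquad \psi_j=L_{j-r}\psi_{j-1}\quad(1\le j\le n+r).
\]

\begin{lemma}\label{l_lax}
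For $0\le j\le n$ we have $\psi_{j+r}=\mu A_jB_j\psi_j$.
\end{lemma}

\pf{Lemma \ref{l_lax}} The matrices $L_j$ with $j\le0$ are upper triangular, and multiplying them out gives
\[
(A_0B_0)^{-1}L_0\cdots L_{1-r}=\begin{pmatrix}1&-h\\-\kappa\eta&T-1\end{pmatrix}.
\]
The vector $\psi_0$ is an eigenvector of this matrix with eigenvalue $\mu$. This is the case $j=0$.

Let $1\le j\le n$. Equations \eqref{f_uv} say that
\[
\beta_j+u_{j-r}=\beta_{j-1}+u_j=1/v_j,\qquad \alpha_j+v_j=\alpha_{j-1}+v_{j+r}=1/u_j .
\]
With $K_j=\left(\begin{smallmatrix}1-\kappa+\kappa u_jv_j&v_j\\ \kappa u_j&1\end{smallmatrix}\right)$ they give
\[
B_jL_{j-r}=\begin{pmatrix}1&v_j\\ \kappa/v_j&1\end{pmatrix}=K_jB_{j-1},\qquad
A_jK_j=\begin{pmatrix}1&1/u_j\\ \kappa u_j&1\end{pmatrix}=L_jA_{j-1}.
\]
Hence $A_jB_jL_{j-r}=L_jA_{j-1}B_{j-1}$, and the lemma follows by induction.
\epf

By the order of a vector function at a point we mean the minimum of the orders of its components.

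\begin{lemma}\label{l_orders}
For $0\le j\le n+r$ the vector $\psi_j$ vanishes at $W$. It has order exactly $j$ at $Q$, a pole of order exactly $j+1$ at $\infty_+$, and a pole of order at most $r+1$ at $\infty_-$.
\end{lemma}

\pf{Lemma \ref{l_orders}} All four statements hold for $j=0$, and the first is clearly inherited.

At $Q$ each step raises the order by at most one, since $\det L_j$ has a simple zero. By Lemma \ref{l_lax}, any $r$ consecutive steps raise it by exactly $r$. So each step raises it by one.

At $\infty_+$ each step raises the order of the pole by at most one. We have $\mu\psi_j=(A_jB_j)^{-1}\psi_{j+r}$, and $(A_jB_j)^{-1}$ has degree at most one in $\kappa$. Thus any $r$ consecutive steps raise the order of the pole by at least $r$, and again each step raises it by one.

At $\infty_-$ the bound for $j<r$ follows from the triangular form of $L_{1-r},\ldots,L_0$. Since $\mu A_jB_j$ is bounded at $\infty_-$, Lemma \ref{l_lax} extends it to all $j$.
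\epf

\subsection{The second end of the staircase.}
Put $\Pi=L_n\cdots L_{n-r+1}$ and $\mathcal N=\Pi(A_nB_n)^{-1}$. Since $\psi_{n+r}=\Pi\psi_n$, Lemma \ref{l_lax} gives
\begin{equation}
\mathcal N\psi_{n+r}=\mu\psi_{n+r}.
\label{f_N}
\end{equation}

\pf{Theorem \ref{t_band}}

\textbf{Part 1. From a solution to $\Phi$.} For a solution we have $v_{n+1}=\ldots=v_{n+r}=0$. Then the first row of $\Pi$ is $(1,0)$ and the first row of $\mathcal N$ is $(1,-\eta)$. By \eqref{f_N},
\[
\psi_{n+r}=\Phi\cdot(\eta,\,1-\mu)^{\mathsf T}
\]
for a polynomial $\Phi$. By Lemma \ref{l_orders}, $\Phi$ vanishes at $W$ and has a zero of order $n+r$ at $Q$. Its only poles are one of order $n$ at $\infty_+$ and one of order at most $r+1$ at $\infty_-$. A principal divisor has degree zero, so the divisor of $\Phi$ is \eqref{f_div}.

\textbf{Part 2. From $\Phi$ to the boundary condition.} Let $\Phi$ have the divisor \eqref{f_div} and put $\chi=\psi_{n+r}/\Phi$. By Lemma \ref{l_orders} the components of $\chi$ are regular on the affine curve, so they are polynomial functions. They are bounded at $\infty_-$, and $\chi$ has a pole of order exactly $r+1$ at $\infty_+$.

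Write a component as $X+Y\mu$. The difference of its values on the two sheets is $Y(\mu-\tilde\mu)=O(\kappa^{r+1})$, so $Y$ is constant. Boundedness at $\infty_-$ then shows that $X$ is constant. The first row of $L_n$ does not depend on $\kappa$, so Lemma \ref{l_orders} for $j=n+r-1$ shows that the first component of $\chi$ has a pole of order at most $r$ at $\infty_+$. We conclude that
\[
\chi=(\gamma_0,\ \gamma_1+\gamma_2\mu)^{\mathsf T}
\]
with constants $\gamma_0,\gamma_1,\gamma_2$ and $\gamma_2\ne0$. Also $\gamma_0\ne0$, since otherwise \eqref{f_N} would make $\mu$ a polynomial in $\kappa$.

Comparing the coefficients of $1$ and $\mu$ in the first row of $\mathcal N\chi=\mu\chi$, we see that the first row of $\mathcal N$ is constant. At $\kappa=0$ it equals $(1,-\eta)$. Hence the first row of $\Pi$ is
\begin{equation}
(1,-\eta)A_nB_n=(1+\kappa\tau\beta_n,\ \tau),\qquad \tau:=v_{n+1}+\ldots+v_{n+r}.
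\label{f_row}
\end{equation}
Suppose that $v_{n+l}\ne0$ for some $1\le l\le r$, and take the largest such $l$. Then the first row of $\Pi$ is $(1,v_{n+l})L_{n-r+l-1}\cdots L_{n-r+1}$, with $l-1$ matrix factors. For $j\ge1$ the coefficient of $\kappa$ in $L_j$ is $\left(\begin{smallmatrix}0&0\\u_j&-u_j\alpha_{j-1}\end{smallmatrix}\right)$. By regularity the second entry of the row has degree exactly $l-1$, so \eqref{f_row} forces $l=1$. The row is then $(1,v_{n+1})$, and \eqref{f_row} gives $v_{n+1}\beta_n=0$, a contradiction. Thus $v_{n+1}=\ldots=v_{n+r}=0$.

\textbf{Part 3. Symmetry.} Now $\Pi$ is lower triangular, and multiplying out gives
\[
\operatorname{tr}\mathcal N=1+d+\kappa\eta\hat h,\qquad \hat h=\beta_nd-\sum_{l=1}^ru_{n+1-l}(1-\kappa)^{l-1}.
\]
By \eqref{f_N} and the irreducibility of $\Gamma$ this trace equals $T$. So $\hat h=h$, which means that $u_{n+1-l}=v_l$ for $1\le l\le r$. The reflected sequences $(v_{n+1-j},u_{n+1-j})$ therefore solve \eqref{f_uv} with the same initial data as $(u_j,v_j)$, and the two coincide. Hence $m_j=iu_j$ solves \eqref{VDE}, and $m_{n+1-l}=\xi_l$.

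\textbf{Part 4. Torsion.} Let $D_1$ and $D_2$ be the classes of $\infty_+-W$ and $Q-W$. By \eqref{f_div_mu} and \eqref{f_div},
\[
rD_2=(r+2)D_1,\qquad (n+r)D_2=(n-r-1)D_1 .
\]
Both classes are annihilated by the determinant of this system, which is $(r+2)(n+r)-r(n-r-1)=2n+r(2r+3)$.
\epf

\subsection{The bound on the degree.}
\pf{Corollary \ref{cor_band}} The Jacobian in $m$ of the system $m(z+Sm)+1=0$ is invertible at $m(z)$ for large $z$, so $m(z)$ is algebraic. Let $D$ be the degree of the field it generates. The Jacobian determinant and the quantities in Definition \ref{def_reg} are non-zero elements of this field. So for generic $z$ the conjugates of $m(z)$ are $D$ distinct isolated solutions of \eqref{VDE} with regular data. Fix such a $z$. A solution is determined by its data $\xi$, and near a regular $\xi$ the recursion \eqref{f_uv} depends continuously on $\xi$. By Theorem \ref{t_band}, we obtain $D$ isolated points of the set of regular $\xi$ for which $\Phi$ exists.

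Next we write the existence of $\Phi$ as a linear system. For $k\ge r+1$, a function $X+Y\mu$ has poles of order at most $k$ at both $\infty_\pm$ exactly when $\deg X\le k$ and $\deg Y\le k-r-1$. We take $\Phi$ of this form with $k=n$, which leaves at most $2n$ unknown coefficients. Write $\Phi\tilde\mu^{n+r}=X_1+Y_1\mu$. By \eqref{f_div_mu} with the sheets exchanged,
\begin{itemize}
\item $\Phi$ vanishes to order at least $n+r$ at $Q$ if and only if $(1-\kappa)^{n+r}$ divides $X_1$ and $Y_1$;
\item $\Phi$ has a pole of order at most $r+1$ at $\infty_-$ if and only if $\deg X_1\le(n+r+1)(r+1)$ and $\deg Y_1\le(n+r)(r+1)$.
\end{itemize}
A non-zero $\Phi$ has the divisor \eqref{f_div} exactly when it satisfies these conditions and $\Phi(W)=0$.

All the conditions are linear and homogeneous in the unknowns. Since $(X+Y\mu)\tilde\mu=XT+Yd-X\mu$, their coefficients are polynomials in $\xi$ of degree at most $n+r\le2n$. Hence $\Phi$ exists if and only if all maximal minors of the system vanish, and these are polynomials in $\xi$ of degree at most $4n^2$. Their isolated common zeros in $\C^r$ remain isolated zeros of $r$ generic linear combinations of them. B\'ezout's theorem gives $D\le(4n^2)^r$.
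\epf

\end{document}
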